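# Coupling, Not Smoothness, Sets the Rate of Non-Convex Federated Learning with Subnets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study federated learning (FL) in which each device trains a subnet and only some devices report in each round. For smooth non-convex losses, the best general bounds on the squared gradient norm contain the term $\sqrt{L\Delta V/k}$. Here $L$ is the smoothness constant, $\Delta$ the initial gap, $V$ the noise variance, and $k$ the number of aggregated gradients. We show that, up to logarithmic factors, $L$ can be replaced in this term by the norm $\rho$ of the off-diagonal part of the Hessian. No convexity is needed, and the computation and communication of each device are unchanged. Our bound is minimax optimal up to logarithms once $k\ge L\Delta/V$. Under the assumptions of the convergence theorem of Zhang, Yue and Zhang, the method replaces their non-vanishing noise term by one of order $\tilde O(1/T)$ after $T$ rounds, for every fixed schedule.**

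***Index Terms*—Federated learning, minimax rates, non-convex optimization, subnet training.**

## I. Introduction

Edge devices can seldom train or upload an entire model. A common remedy assigns device $m$ a subnet $b_m$ of $N_m$ weights and lets it report only in the rounds $t$ in which it is scheduled, written $s_m^t=1$. Zhang, Yue and Zhang [1] analyze such a scheme with $\tau$ local steps. Their Theorem 1 bounds

$$G_T=\frac1{T+1}\sum_{t=0}^T\sum_m s_m^t\,\mathbb E\|\nabla_{b_m}f(w^t)\|^2 \tag{1}$$

by a quantity that, for the best admissible step size, has order

$$\frac{L\Delta}{T+1}+\frac1{T+1}\sum_{t=0}^T\sum_m s_m^tN_m\Big(\frac{\tau^2\sigma^2}{|\mathcal D_m|}+\epsilon_m^2\Big). \tag{2}$$

Here $\sigma^2$ is the noise variance per coordinate, $|\mathcal D_m|$ is the batch size, and $\epsilon_m$ measures heterogeneity. The second term does not decay with $T$.

Its noise part can be made to decay by standard means. From $k$ gradient estimates with variance $V$ and bias at most $\|\beta\|$, stochastic gradient descent (SGD) attains [2], [3]

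$$\mathbb E\|\nabla f(\hat w)\|^2=O\Big(\|\beta\|^2+\frac{L\Delta}{k}+\sqrt{\frac{L\Delta V}{k}}\Big). \tag{3}$$

Recent non-convex analyses of partial-model FL also have a $k^{-1/2}$ term [4]–[6]. Over all $L$-smooth functions this term cannot be improved [7]. We therefore ask: *"Which part of the curvature is responsible for the slow term?"*

We show that only the interaction between different weights is responsible. The loss may be steep and non-convex along each coordinate without affecting that term. Our contributions are as follows.

- We define a coupling constant $\rho\le 2L$, which equals the norm of the off-diagonal Hessian up to a logarithm. With a new server rule we prove, for every smooth $f$,
$$\mathbb E\|\nabla f(\hat w)\|^2=O(\|\beta\|^2)+\tilde O\Big(\frac{L\Delta}{k^2}+\frac{\sqrt{\rho L}\,\Delta}{k}+\frac Vk+\sqrt{\frac{\rho\Delta V}{k}}\Big). \tag{4}$$
Up to logarithms, this improves the slow term of (3) by the factor $\sqrt{L/\rho}$ (Theorem 1).
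- The smoothness assumption of [1] forces $\rho=0$. In that case we bound (1) for every fixed schedule, with a noise term of order $\tilde O(1/T)$ (Theorem 2).
- We show that (4) is optimal up to logarithms when $k\ge L\Delta/V$, and for all $k$ when $\rho=0$ (Theorem 3).

Section II describes the model and the algorithm. Section III proves convergence, and Section IV proves the lower bound. Section V reviews related work, and Section VI concludes.

## II. Subnet Training by Parallel Searches

### A. Problem Formulation

The objective is $f=\frac1M\sum_{m=1}^M f_m$ on $\mathbb R^N$. In each round the server broadcasts a *probe* $z\in\mathbb R^N$, which may differ from its current model. Every scheduled device evaluates $\tau$ fresh mini-batch gradients at $z$, each of batch size at least $D$. It computes them only on $b_m$ and uploads their average. As in [1], this costs $\tau$ subnet gradients and $N_m$ uploaded numbers. The schedule may depend on earlier rounds, but not on the current samples.

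Fix an integer $\Gamma\ge1$. A *sweep* is a shortest run of rounds in which every coordinate is reported at least $\Gamma$ times. The server holds $z$ fixed during a sweep and averages the first $\Gamma$ reports of each coordinate. Under the assumptions of Section III, a sweep is thus one *call* to the oracle

$$g=\nabla f(z)+a+\xi,\qquad |a_n|\le\beta_n,\quad \mathbb E[\xi\mid\text{past}]=0,\quad \mathbb E[\|\xi\|^2\mid\text{past}]\le V, \tag{5}$$

with $\beta_n=\max\{\epsilon_m:n\in b_m\}$ and $V=N\sigma^2/(\tau D\Gamma)$. The past includes the choice of $z$.

### B. The Coupling Constant

Let $\phi_{x,n}(y)=f(x+ye_n)-f(x)$, where $e_n$ is the $n$-th basis vector. We say that $f$ has *coupling at most* $\rho$ if

$$\big\|\nabla f(x+u)-\big(\phi_{x,n}'(u_n)\big)_{n=1}^N\big\|\le\rho\|u\|\qquad\text{for all }x,u. \tag{6}$$

Integrating along the segment from $x$ to $x+u$ gives

$$\Big|f(x+u)-f(x)-\sum_n\phi_{x,n}(u_n)\Big|\le\frac\rho2\|u\|^2. \tag{7}$$

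*Proposition 1 (Size of the coupling):* Let $\nabla f$ be $L$-Lipschitz, and let $\rho_*$ be the least constant in (6).

(a) $\rho_*\le2L$.

(b) If $|\nabla_nf(x)-\nabla_nf(x')|\le L_n|x_n-x_n'|$ for all $x,x',n$, as in [1, Assumption 1], then $\rho_*=0$.

(c) If $f\in C^2$ and $\rho_{\rm off}=\sup_x\|\nabla^2f(x)-\operatorname{diag}\nabla^2f(x)\|_{\rm op}$, then $\rho_{\rm off}\le\rho_*\le\lceil\log_2N\rceil\rho_{\rm off}$.

*Proof:* Both vectors in (6) lie within $L\|u\|$ of $\nabla f(x)$, which gives (a). In (b), $\nabla_nf(x)$ depends only on $x_n$, so the two vectors coincide. Letting $u\to0$ in (6) gives $\rho_{\rm off}\le\rho_*$.

For the last inequality, halve the index set repeatedly until singletons are reached, which takes $\lceil\log_2N\rceil$ levels. Let $u_J$ be $u$ with the entries outside $J$ set to zero. Put $g^j_n=\nabla_nf(x+u_J)$, where $J$ is the level-$j$ set containing $n$. The first and last of the $g^j$ are the two vectors in (6).

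If $J$ splits into $J'$ and $J''$, then
$$(g^j-g^{j+1})_{J'}=\int_0^1\nabla^2_{J',J''}f(x+u_{J'}+tu_{J''})\,u_{J''}\,dt.$$
This has norm at most $\rho_{\rm off}\|u_{J''}\|$, and the same holds with $J'$ and $J''$ exchanged. Summing squares gives $\|g^j-g^{j+1}\|\le\rho_{\rm off}\|u\|$. Adding over the levels proves (c). □

### C. Algorithm Design

The server runs one scalar search per coordinate, and all searches share the same calls. Each search sees the movement of the others as a perturbation.

*1) Scalar Model:* Let $\phi(0)=0$ and let $\phi'$ be $L$-Lipschitz. A call at $y$ returns
$$\phi'(y)+a+h+\xi.$$
The three errors are adapted and square integrable. The bias satisfies $|a|\le\beta$, the noise $\xi$ has conditional mean zero, and the perturbation $h$ is arbitrary.

Calls are grouped into *blocks* of $H=2^p\ge2$ calls. The *energy* of a set of calls is
$$\Omega=\sum_{\text{calls}}\Big(\frac{h^2}{H}+\frac{\xi^2}{H^2}\Big).$$
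For $\lambda>0$ put $\psi(y)=\phi(y)+\lambda y^2/2$. Adding $\lambda y$ to an answer gives a call for $\psi'$. To *measure* $y$ is to average one block of such calls at $y$.

*2) Finding a Slope Above the Average:* A bisection needs a point of nonnegative slope. In a non-convex function such points may be rare, and measuring every sampled point would be too costly. Algorithm 1 uses only $2p$ blocks to select, among $H$ points, one whose slope is not much below the average slope. We write $\operatorname{clip}$ for the projection onto $[-1,1]$, with $\operatorname{clip}(x/0)=\operatorname{sign}x$.

> **Algorithm 1: Tournament$(R)$.**
>
> Draw $H$ independent uniform points in $[0,R]$. While $2P\ge2$ points remain:
> 1. Form $P$ pairs. Spend one block, split equally among the points. Let $\hat\gamma_i$ be the resulting estimate of $\gamma_i=\psi'(\text{first point})-\psi'(\text{second point})$ in pair $i$.
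> 2. Repeat with a second block to get $\hat\gamma'$. Set $B=\beta\sqrt P+\|\hat\gamma-\hat\gamma'\|$.
> 3. Independently in each pair, keep the first point with probability $\frac12(1+\operatorname{clip}(\hat\gamma_i/B))$, and otherwise keep the second.
>
> Return the survivor.

*3) Scalar Search:* If the survivor has nonnegative slope, we bisect. Otherwise the average slope of $\psi$ is at most about zero, so $\phi$ has decreased and the interval can be doubled. The search returns a nearly stationary point $y$ and, separately, a descent step $d$.

> **Algorithm 2: Search$(H,\lambda,q)$, for $q\ge H$.**
>
> Set $r=\sqrt{L\Delta/N}/(\lambda q)$, $I=\lceil\log_2(q^2\sqrt{2N})\rceil$, and $K=(I+2)^2$.
> 1. Measure $0$. If the result is positive, reflect the axis, and reflect the outputs back at the end.
> 2. For $i=0,\dots,I$, set $R=2^ir$, run Tournament$(R)$, and measure its survivor $u_i$. If the result is nonnegative, declare *success* and leave the loop.
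> 3. Set $d=R/2$ if $R>r$, and $d=0$ otherwise.
> 4. Without success, set $y=0$. With success, bisect $[0,u_i]$ a total of $2I$ times by measuring midpoints. Keep a left end measured $\le0$ and a right end measured $\ge0$. Let $y$ be the final left end.
> 5. Make idle calls at $0$ until exactly $K$ blocks have been used. Return $(y,d)$.

Since $2p\le I$, steps 1–4 use at most $1+(I+1)^2+2I\le K$ blocks. From now on, $R$ denotes the final radius of a search. All calls and both outputs lie in $[-R,R]$. Moreover,

$$N\lambda^2r^2=L\Delta/q^2,\qquad\text{and without success}\quad\lambda R\ge q\sqrt{2L\Delta}. \tag{8}$$

*4) Global Updates:* The descent steps move an anchor, and the points $y$ supply candidate models.

> **Algorithm 3: FL by Parallel Searches, with a budget of $k$ calls.**
>
> Set $x^0=w^0$, $q=k$, and $S=\lfloor k/(KH)\rfloor$. For $s=0,\dots,S-1$:
> 1. Run Search$(H,\lambda,q)$ on every $\phi_{x^s,n}$ in lockstep, with bias bound $\beta_n$. When the searches request $u_1,\dots,u_N$, call (5) at $x^s+u$ and pass $g_n$ to search $n$.
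> 2. Set $x^{s+1}=x^s+d$. Set $\hat w^s=x^s+y$ if all searches succeeded, and $\hat w^s=w^0$ otherwise.
>
> Return a uniformly random $\hat w\in\{\hat w^0,\dots,\hat w^{S-1}\}$.

## III. Progress of the Searches and Convergence Analysis

We first analyze one search and then combine the coordinates. We make the following assumptions.

*Assumption 1 (Smoothness and coupling):* $\nabla f$ is $L$-Lipschitz, $f(w^0)-\inf f\le\Delta$, and (6) holds with $\rho\in[0,2L]$.

*Assumption 2 (Bounded variance):* Sample gradients of device $m$ are unbiased for $\nabla f_m$, with variance at most $\sigma^2$ in each coordinate.

*Assumption 3 (Task similarity):* $|\nabla_nf(w)-\nabla_nf_m(w)|\le\epsilon_m$ for all $w,m,n$.

By Proposition 1(a), Assumption 1 excludes no smooth function that is bounded below. Assumptions 2 and 3 correspond to Assumptions 3 and 5 of [1]. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

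The first lemma controls the random choices in one stage of a tournament.

*Lemma 1:* Fix $\gamma,\zeta\in\mathbb R^P$ and $B\ge0$, and let $\tilde\gamma_i$ lie between $0$ and $\gamma_i$. Let $W_i\in\{\pm1\}$ be independent with means $\operatorname{clip}((\gamma_i+\zeta_i)/B)$. Then
$$\mathbb E\Big(-\sum_i\tilde\gamma_iW_i\Big)_+\le\frac B2+2\|\zeta\|+2\sum_i\zeta_i\operatorname{clip}(\zeta_i/B).$$

*Proof:* By symmetry we may take $\gamma_i\ge0$. Let $X$ be the part of $\sum_i\tilde\gamma_iW_i$ over the indices with $|\zeta_i|\le\gamma_i/2$. For these indices, $\mathbb EW_i\ge\operatorname{clip}(\gamma_i/(2B))\ge0$.

Such a term is deterministic unless $0<\gamma_i<2B$. In that case its variance is at most $\tilde\gamma_i\gamma_i\le2B\tilde\gamma_i\mathbb EW_i$. Hence $\operatorname{Var}X\le2B\,\mathbb EX$. If $\mathbb EX=0$, then $X=0$. Otherwise $(-X)_+\le(X-\mathbb EX)^2/(4\mathbb EX)$. In both cases $\mathbb E(-X)_+\le B/2$.

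For the other indices, $\tilde\gamma_i\le2|\zeta_i|$ and $\mathbb EW_i\ge-\operatorname{clip}(|\zeta_i|/B)$. Their sum has mean at least $-2\sum_i\zeta_i\operatorname{clip}(\zeta_i/B)$ and standard deviation at most $2\|\zeta\|$. □

### A. Progress of One Search

*Proposition 2 (Tournament guarantee):* Let $u$ be the output of Tournament$(R)$, and let $\Omega$ be the energy of its calls. There is an absolute constant $C_1\ge1$ such that
$$\mathbb E\Big(\frac{\psi(R)}R-\psi'(u)\Big)_+\le C_1\Big(\beta+\frac{(L+\lambda)R}{H^2}+p^{3/2}\sqrt{\mathbb E\Omega}\Big).$$
Both expectations may be conditioned on the history before the tournament.

*Proof:* Put $L'=L+\lambda$, $Y(y)=\psi'(y)-\psi(R)/R$, and $\chi(x)=\max\{x,x/2\}$. Give the point $y$ the *score* $\chi(Y(y))$. Let $A_j$ be the average score of the points left after $j$ stages. Then
$$\big(-Y(u)\big)_+=2(-A_p)_+\le2(-A_0)_+ +2\sum_{j<p}(A_j-A_{j+1})_+. \tag{9}$$

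*Step 1: the initial sample.* Let $U$ be uniform on $[0,R]$, so that $\mathbb EY(U)=0$. Put $Y_1=\mathbb E|Y(U)|$ and $Y_\infty=\max_{[0,R]}|Y|$. We may assume $Y_\infty>0$.

The function $Y$ is $L'$-Lipschitz and has a zero in $[0,R]$. Integrating from a maximizer of $|Y|$ toward this zero gives $Y_1\ge Y_\infty^2/(2L'R)$.

The score of $U$ has mean $Y_1/4$ and second moment at most $Y_\infty Y_1$. Take $\nu=1/(8Y_\infty)$ and use $e^{-x}\le1-x+x^2$ for $|x|\le1$. This gives $\mathbb Ee^{-\nu\chi(Y(U))}\le e^{-Y_1/(64Y_\infty)}$. Since $x_+\le e^{\nu x}/\nu$, and $e^{-x}\le1/x$ for $x>0$,
$$\mathbb E(-A_0)_+\le\frac{8Y_\infty}H\,e^{-HY_1/(64Y_\infty)}\le\frac{512\,Y_\infty^2}{H^2Y_1}\le\frac{1024\,L'R}{H^2}. \tag{10}$$

*Step 2: the errors in a stage with $P$ pairs.* Let $\tilde\gamma_i$ be the score difference in pair $i$. It lies between $0$ and $\gamma_i$, because $\chi$ is increasing and $1$-Lipschitz. Let $W_i=1$ if the first point is kept and $W_i=-1$ otherwise. Then
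$$A_{j+1}-A_j=\frac1{2P}\sum_i\tilde\gamma_iW_i. \tag{11}$$

Split the two error vectors according to their sources:
$$\zeta=\hat\gamma-\gamma=\mathbf a+\mathbf h+\boldsymbol\xi,\qquad \hat\gamma'-\gamma=\mathbf a'+\mathbf h'+\boldsymbol\xi'.$$
Let $\omega_j$ be the expected energy of the two blocks. Each call enters one entry with weight $\pm2P/H$. The Cauchy–Schwarz inequality and the orthogonality of martingale differences give
$$\|\mathbf a\|\le2\beta\sqrt P,\qquad\mathbb E\|\mathbf h\|_1\le2P\sqrt{\omega_j},\qquad\mathbb E\|\boldsymbol\xi\|^2\le4P^2\omega_j,$$
and likewise for the primed vectors. Consequently,
$$\mathbb E\big[B+\|\zeta\|+\|\mathbf h'\|_1\big]\le C\big(\beta\sqrt P+P\sqrt{\omega_j}\big). \tag{12}$$

*Step 3: the last term of Lemma 1.* Put $\theta_i=\operatorname{clip}(\zeta_i/B)$ and $Q=\langle\theta,\zeta\rangle$. Then $B\|\theta\|^2\le Q$. We also have
$$\zeta=(\hat\gamma-\hat\gamma'+\mathbf a')+\mathbf h'+\boldsymbol\xi',$$
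where the vector in parentheses has norm at most $2B$. Since $2B\|\theta\|\le Q/2+2B$, taking the inner product with $\theta$ gives
$$Q\le4B+2\|\mathbf h'\|_1+2\langle\theta,\boldsymbol\xi'\rangle. \tag{13}$$

The vector $\theta$ depends on the second block through $B$, so the last term need not be centered. Order the pairs by decreasing $|\zeta_i|$. This order is determined by the first block. Whatever the value of $B$, the numbers $|\theta_i|\in[0,1]$ are then nonincreasing. Summation by parts gives
$$\langle\theta,\boldsymbol\xi'\rangle\le\max_{l\le P}\Big|\sum_{i\le l}\operatorname{sign}(\zeta_i)\,\boldsymbol\xi_i'\Big|.$$

Given the first block, these summands are orthogonal, since they are built from disjoint sets of martingale differences. There are at most $p$ dyadic lengths up to $P$, and every prefix is a disjoint union of dyadic intervals of distinct lengths. The squared maximum is therefore at most $p$ times the sum of the squared sums over all dyadic intervals. Its expectation is at most $p^2\,\mathbb E\|\boldsymbol\xi'\|^2$. Thus
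$$\mathbb E\langle\theta,\boldsymbol\xi'\rangle\le2pP\sqrt{\omega_j}. \tag{14}$$

*Step 4: summation.* Apply Lemma 1 conditionally on both blocks, and use (11)–(14):
$$\mathbb E(A_j-A_{j+1})_+\le C\big(\beta/\sqrt P+p\sqrt{\omega_j}\big).$$
The values of $P$ are distinct powers of two, so the first terms sum to at most $C\beta$. Also $\sum_j\sqrt{\omega_j}\le\sqrt{p\,\mathbb E\Omega}$. Together with (9) and (10), this proves the claim. □

*Remark 1:* An ordinary knockout tournament can lose the full bias at every stage [13]. The soft comparisons lose only $O(\beta/\sqrt P)$. This keeps logarithms out of the heterogeneity term.

Put $C_0=128C_1$, and let $H_0$ be the least power of two with $H_0^2\ge C_0$.

*Proposition 3 (Progress of one search):* Let $H\ge H_0$ and $\lambda\ge C_0L/H^2$. Let $\Omega$ be the energy of all calls of Algorithm 2. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le2\mathbb E\Omega$ such that, on success,
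$$|\phi'(y)+\lambda y|\le\beta+Z+\lambda r. \tag{15}$$
Moreover,
$$\mathbb E\phi(d)+\frac\lambda{16}\mathbb ER^2\le\frac{\lambda r^2}8+\frac C\lambda\big(\beta^2+p^3\,\mathbb E\Omega\big). \tag{16}$$

*Proof:* The hypotheses give $C_1(L+\lambda)/H^2\le\lambda/64$. Let $Z$ be the largest absolute value of a block average of $h+\xi$. Bounding the maximum of the squares by their sum gives $\mathbb EZ^2\le2\mathbb E\Omega$. Every measurement has error at most $\beta+Z$. The reflection in step 1 preserves the scalar model, so we ignore it.

On success, the ends $y\le y^+$ of the final interval satisfy $\psi'(y)\le\beta+Z$ and $\psi'(y^+)\ge-\beta-Z$. Their distance is at most $2^{-I}r\le r/H^2$, so their slopes differ by at most $\lambda r$. This proves (15).

For (16), put $R_i=2^ir$. Let $\mathbb 1_i$ indicate that tournament $i$ is run, which is known before it starts. When it is run, put $X_i=(\psi(R_i)/R_i-\psi'(u_i))_+$.

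If $R>r$, then $d=R_i$ for a tournament whose survivor was measured negative. Hence
$$\phi(d)+\lambda R^2/8=\psi(R_i)\le R_i(\beta+Z+X_i).$$
If $R=r$, the left side equals $\lambda r^2/8$. In both cases,
$$\phi(d)+\frac{\lambda R^2}8\le\frac{\lambda r^2}8+R(\beta+Z)+\sum_i\mathbb 1_iR_iX_i. \tag{17}$$

We have $\sum_i\mathbb 1_iR_i\le2R$ and $\sum_i\mathbb 1_iR_i^2\le2R^2$. Apply Proposition 2 conditionally to each tournament, and then the Cauchy–Schwarz inequality. The last two terms of (17) have total expectation at most
$$\frac\lambda{32}\mathbb ER^2+C\sqrt{\mathbb ER^2}\Big(\beta+p^{3/2}\sqrt{\mathbb E\Omega}\Big)\le\frac\lambda{16}\mathbb ER^2+\frac{C}\lambda\big(\beta^2+p^3\mathbb E\Omega\big).$$
This proves (16). □

### B. Convergence for General Smooth Objectives

By (6), the perturbation energy is at most a multiple of $\rho^2\sum_nR_n^2$. By (16), the descent is of order $\lambda\sum_nR_n^2$. The descent therefore absorbs the perturbation once $\lambda$ exceeds $\rho$ by a logarithmic factor.

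*Theorem 1 (Convergence governed by the coupling):* Suppose that Assumption 1 holds and that $k$ calls to (5) are available. Put $\Lambda=\log_2(2Nk)$ and $\tilde V=V+L\Delta/k$. With the parameters given in the proof, Algorithm 3 satisfies
$$\mathbb E\|\nabla f(\hat w)\|^2\le C\left(\|\beta\|^2+\Lambda^7\,\frac{\tilde V}k+\Lambda^5\sqrt{\frac{\rho\Delta\tilde V}k}\right). \tag{18}$$
In particular, under Assumptions 1–3, the bound holds after $k$ sweeps with $V=N\sigma^2/(\tau D\Gamma)$.

*Proof:* We have $I\le3\Lambda$ and $\|\nabla f(w^0)\|^2\le2L\Delta$. If $k<KH_0$, return $w^0$. Then $2L\Delta\le C\Lambda^4L\Delta/k^2$, so (18) holds.

Otherwise, put $H_*=\sqrt{\tilde Vk/(\rho\Delta)}$, with $H_*=\infty$ if $\rho=0$. Note that $H_*\ge1/\sqrt2$. Let $H$ be the largest power of two not exceeding $\min\{2H_0H_*,\,k/K\}$. Then $H\ge H_0$ and $S\ge k/(2KH)$. Set
$$\lambda=C_2\big(I^{5/2}\rho+L/H^2\big),$$
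where $C_2\ge C_0$ is a large absolute constant.

Consider epoch $s$, and let $\mathbf R^s\in\mathbb R^N$ collect the final radii. For a call at $x^s+u$, search $n$ sees the perturbation
$$h_n=\nabla_nf(x^s+u)-\phi_{x^s,n}'(u_n).$$
By (6), $\|h\|\le\rho\|\mathbf R^s\|$. The epoch has $KH$ calls, so
$$\sum_n\mathbb E\Omega_n\le K\big(\rho^2\,\mathbb E\|\mathbf R^s\|^2+V/H\big). \tag{19}$$

Apply (16) conditionally on the history before the epoch, and sum over $n$. Using (7), (8), (19) and $p^3K\le CI^5$, we obtain
$$\mathbb E\big[f(x^{s+1})-f(x^s)\big]\le-\Big(\frac\lambda{16}-\frac\rho2-\frac{CI^5\rho^2}\lambda\Big)\mathbb E\|\mathbf R^s\|^2+\frac C\lambda\Big(\frac{L\Delta}{k^2}+\|\beta\|^2+\frac{I^5V}H\Big).$$
The constants here do not depend on $C_2$. For large $C_2$, the first bracket is at least $\lambda/32$. Telescoping gives
$$\frac1S\sum_s\lambda^2\,\mathbb E\|\mathbf R^s\|^2\le C\Big(\frac{\lambda\Delta}S+\frac{L\Delta}{k^2}+\|\beta\|^2+\frac{I^5V}H\Big). \tag{20}$$

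If all searches in epoch $s$ succeed, (6) and (15) give
$$\|\nabla f(\hat w^s)\|\le\|\beta\|+\|Z\|+\sqrt N\lambda r+(\lambda+\rho)\|\mathbf R^s\|,$$
where $Z=(Z_n)_n$. If some search fails, the same bound holds, because (8) gives $\|\nabla f(w^0)\|\le\lambda\|\mathbf R^s\|$. By (19),
$$\mathbb E\|Z\|^2\le C\big(\lambda^2\mathbb E\|\mathbf R^s\|^2+I^2V/H\big).$$

Hence the right side of (20), with a larger $C$, also bounds $\mathbb E\|\nabla f(\hat w)\|^2$. Substituting $\lambda$ and $S$ yields
$$\mathbb E\|\nabla f(\hat w)\|^2\le C\|\beta\|^2+CI^5\Big(\frac{\rho\Delta H}k+\frac{\tilde V}H\Big).$$
Finally, $H\le2H_0H_*$ and $1/H\le1/H_*+2K/k$. These give (18). □

*Remark 2:* Expanding $\tilde V$ in (18) gives (4). By Proposition 1(c), $\rho$ may be replaced by $\rho_{\rm off}$ at the cost of another logarithmic factor. The proof uses only the total variance in (5), so it covers the standard oracle behind (3).

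### C. Convergence Under Every Schedule When $\rho=0$

We now return to the setting and the criterion (1) of [1]. As in their bound, the schedule is fixed. It may be arbitrary and need not complete any sweep.

By (7), $f(w^0+u)=f(w^0)+\sum_n\phi_n(u_n)$ with $\phi_n=\phi_{w^0,n}$. The gaps $\Delta_n=-\inf\phi_n$ sum to at most $\Delta$.

Each coordinate now keeps its own clock. In a round in which coordinate $n$ is reported, the average of its reports is one call for $\phi_n$. This call has $h=0$ and variance at most $v=\sigma^2/(\tau D)$. The server runs Search$(H,C_0L/H^2,H)$ on $\phi_n$ for $H=H_0,2H_0,4H_0,\dots$. Its model is $w_n^t=w_n^0+y$, where $y$ comes from the last completed search and is initially $0$.

Let $k_n^t$ be one plus the number of rounds before $t$ in which $n$ was reported. Let $\kappa_n^t$ be the number of devices reporting $n$ in round $t$, and let $\kappa=\max_{n,t}\kappa_n^t$. With $\Lambda=\log_2(2N(T+1))$, put
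$$\mathcal R_n^t=\frac{\Lambda^4L(\Delta_n+\Delta/N)}{(k_n^t)^2}+\frac{\Lambda^7v}{k_n^t},\qquad F_T=\frac{\sum_{t,n}\kappa_n^t\beta_n^2}{T+1},\qquad E_T=\frac{\kappa(\Lambda^4L\Delta+\Lambda^8Nv)}{T+1}.$$

*Theorem 2 (Convergence under every schedule):* Suppose that Assumptions 1–3 hold with $\rho=0$.

(a) For all $n$ and $t\le T$, we have $\mathbb E|\nabla_nf(w^t)|^2\le C(\beta_n^2+\mathcal R_n^t)$. Moreover,
$$G_T\le C(F_T+E_T).$$

(b) Suppose also, as in [1], that the Polyak–Łojasiewicz (PL) inequality $\frac12\|\nabla f\|^2\ge\mu(f-\inf f)$ holds for some $\mu\in(0,L]$. Then $\mathbb E(|\nabla_nf(w^t)|-\beta_n)_+^2\le C\mathcal R_n^t$ whenever $k_n^t\ge C\Lambda^2\sqrt{L/\mu}$. Moreover,
$$\sqrt{G_T}\le\sqrt{F_T}+C\left(E_T+\frac{\kappa\Lambda^2\sqrt{L/\mu}\,\|\beta\|^2}{T+1}\right)^{1/2}.$$

*Proof:* (a) Fix $n$ and one search, and put $\mathcal E=L(\Delta_n+\Delta/N)/H^2+I^5v/H$. We have $\mathbb E\Omega\le Kv/H$ and $\phi_n(d)\ge-\Delta_n$. Proposition 3 and (8) therefore give
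$$\mathbb EZ^2+\lambda^2r^2\le C\mathcal E,\qquad\lambda^2\mathbb ER^2\le C(\beta_n^2+\mathcal E). \tag{21}$$
The bound $|\phi_n'(y)|\le\beta_n+Z+\lambda r+\lambda R$ holds on success by (15), and on failure by (8). Hence $\mathbb E\phi_n'(y)^2\le C(\beta_n^2+\mathcal E)$.

If the last completed search has block size $H$, the next one is unfinished, so $k_n^t\le C\Lambda^2H$. Thus $\mathcal E\le C\mathcal R_n^t$. If no search is complete, then $k_n^t\le C\Lambda^2$ and $\phi_n'(0)^2\le2L\Delta_n\le C\mathcal R_n^t$. This proves the first claim.

For the second, note that $(T+1)G_T=\sum_{t,n}\kappa_n^t\,\mathbb E|\nabla_nf(w^t)|^2$. For each $n$, the values $k_n^t$ are distinct over the rounds with $\kappa_n^t>0$. Hence $\sum_{t,n}\kappa_n^t\mathcal R_n^t\le C(T+1)E_T$.

(b) Let the other coordinates follow minimizing sequences. Their derivatives tend to zero by smoothness, so $\phi_n$ satisfies the PL inequality.

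We claim that $y\phi_n'(y)<0$ implies $y^2\le2\Delta_n/\mu$. Say $y>0$. Every zero of $\phi_n'$ is a global minimizer. A last zero in $[0,y)$ would be followed by a strict decrease, which is impossible. So $\phi_n'<0$ on $[0,y]$. On this interval $\sqrt{\phi_n-\inf\phi_n}$ has derivative at most $-\sqrt{\mu/2}$, and the claim follows.

If instead $y\phi_n'(y)\ge0$, then $|\phi_n'(y)|\le|\phi_n'(y)+\lambda y|$. The condition on $k_n^t$ ensures that a search is complete and that the last one has $\lambda\le\mu$. On success, (15) therefore gives
$$(|\phi_n'(y)|-\beta_n)_+\le Z+\lambda r+\sqrt{2\lambda\Delta_n}.$$
The right side has second moment at most $C\mathcal E$.

On failure $y=0$, and the excess over $\beta_n$ vanishes unless $\beta_n^2<2L\Delta_n$. In that case (8) bounds the excess by $\lambda R/H$. By (21), its second moment is at most $C(\beta_n^2+\mathcal E)/H^2\le C\mathcal E$.

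This proves the first claim of (b). For the second, bound the excess by part (a) for the first $C\Lambda^2\sqrt{L/\mu}$ values of each $k_n^t$, and apply Minkowski's inequality. □

*Remark 3:* For disjoint subnets, or for a common value of $\epsilon_m$, the quantity $F_T$ is exactly the heterogeneity term of (2). Part (a) needs no PL inequality. It replaces the constant noise term of (2), which grows like $\tau^2$, by $\tilde O(\kappa N\sigma^2/(\tau DT))$. Under all the hypotheses of [1], part (b) also keeps the coefficient of $F_T$ asymptotically equal to one.

For overlapping subnets, $F_T$ uses the largest $\epsilon_m$ among the owners of each weight. The proof in [1] neglects overlap, and the factor $\kappa$ on $L\Delta$ cannot be dropped: for $\kappa$ identical scheduled devices and $f(w)=Lw^2/2$, we have $G_0=2\kappa L\Delta$.

## IV. Minimax Lower Bound

We use the following result of Arjevani et al. [7, Theorem 3]. There are absolute constants $c,c'>0$ such that the following holds for all $L_0,\Delta,V>0$ and $\alpha\le c'\sqrt{L_0\Delta}$. Suppose a randomized algorithm achieves $\mathbb E\|\nabla f\|\le\alpha$ for all $L_0$-smooth functions with gap $\Delta$ and all unbiased oracles with variance $V$. Then it needs at least $cL_0\Delta V\alpha^{-4}$ calls, counting its output as a call. The hard instances have dimension polynomial in $L_0\Delta/\alpha^2$ and $V/\alpha^2$.

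*Theorem 3 (Lower bound):* Fix $L,\Delta,V>0$, $\rho\in[0,2L]$ and $k\ge1$. Let $N$ be sufficiently large, or arbitrary if $\rho=0$, and fix $\beta\in[0,\infty)^N$. For every randomized algorithm making $k$ calls, some instance satisfying Assumption 1 and (5) has
$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\min\left\{L\Delta,\ \|\beta\|^2+\frac{L\Delta}{k^2}+\frac Vk+\sqrt{\frac{\rho\Delta V}k}\right\}.$$

*Proof:* Take $w^0=0$. The function $f_\theta(w)=\frac L2\|w\|^2+\langle\theta,w\rangle$ has coupling $0$ and gap $\|\theta\|^2/(2L)$. We treat the four terms separately.

*Bias.* Let $\theta$ be the multiple of $\beta$ with $\|\theta\|^2=\min\{\|\beta\|^2,2L\Delta\}$. The answer $Lz$ is valid for both $f_\theta$ and $f_{-\theta}$. At any point, their two squared gradient norms average to at least $\|\theta\|^2$.

*Noise.* Let $\theta$ be uniform on $\{\pm\alpha\}^N$ with $N\alpha^2=\min\{V/k,2L\Delta\}$. Use independent Gaussian noise with variance $V/N$ in each coordinate. After subtracting $Lz$, the mean of the $k$ answers is sufficient for $\theta$, and its coordinates have variance at least $\alpha^2$. Any guess of the sign of $\theta_n$ therefore fails with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$. Taking the sign of $-\hat w_n$ as the guess shows that the error is at least $N\alpha^2/7$.

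*Search.* We adapt the hidden bump of [8], in a single coordinate. Put $\alpha=\sqrt{L\Delta}/(4k+4)$. Let $f'$ equal $-\alpha$ plus a tent of height $\sqrt{L\Delta}$ and slopes $\pm L$, repeated with period $\Delta/\alpha$ and shifted uniformly at random. Each tent has area $\Delta$, so $f$ is periodic with oscillation at most $\Delta$.

The tents cover a fraction $1/(2k+2)$ of the line. Consider the $k$ calls and the output generated when every answer is $-\alpha$. With probability at least $1/2$ they all miss the tents, and then they coincide with the actual run. The error is at least $\alpha^2/2$.

*Coupling.* If $\rho>0$, use the cited theorem with $L_0=\rho/2$. Its instances satisfy Assumption 1 by Proposition 1(a). The error is at least $c\min\{\rho\Delta,\sqrt{\rho\Delta V/k}\}$. If this minimum is $\rho\Delta$, then $\sqrt{\rho\Delta V/k}\le V/k$, and the noise bound covers the term.

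Taking the largest of the four bounds completes the proof. □

*Remark 4:* The output $w^0$ always has error at most $2L\Delta$, and $\tilde V\le2V$ when $k\ge L\Delta/V$. For such $k$ and large $N$, Theorems 1 and 3 show that the minimax error for the oracle (5) is
$$\min\Big\{L\Delta,\ \|\beta\|^2+V/k+\sqrt{\rho\Delta V/k}\Big\},$$
up to powers of $\log(2Nk)$. This is exactly the range in which the slow term of (3) dominates $L\Delta/k$. For $\rho=0$, the bounds match for all $k$ and $N$. The instance for the coupling term has bounded total variance, as (5) requires. We do not claim that lower bound under the stricter per-coordinate Assumption 2.

## V. Related Work

*FL with Partial Models:* Our setting and the criterion (1) come from [1]. Zhou et al. [4] and Wu et al. [5] analyze changing submodels, and Zhu et al. [6] combine subspace updates with control variates. These are SGD-type methods, and their non-convex rates are of order $k^{-1/2}$ with constants governed by $L$. The first two also treat the error from zeroing pruned weights. That error does not arise in the update rule of [1] or in ours.

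*Stochastic Stationarity:* The bound (3) is due to Ghadimi and Lan [2], and to Ajalloeian and Stich [3] in the biased case. Coordinate-wise analyses of adaptive methods improve the dependence on the dimension but keep the exponent [9].

For convex functions, Foster et al. [10] obtain a noise term $\tilde O(V/k)$. For nearly convex functions, Allen-Zhu [11] uses proximal subproblems to replace $L$ in the slow term by a bound on the negative curvature. Our outer loop follows this proximal idea. The subproblems here remain non-convex, however, since the diagonal curvature may be as low as $-L$.

*Scalar Search:* The closest precursor of Algorithm 2 is due to Chewi, Bubeck and Salim [8]. They combine random sampling with bisection for exact derivatives in one dimension. Bisection with averaged noisy derivatives appears in [12] for convex functions. Knockout tournaments with unreliable comparisons are studied in [13], [14]. The use of the slope at a random point of a segment to certify descent appears in [15].

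The dyadic arguments in Propositions 1 and 2 are the classical Rademacher–Menshov device. To our knowledge, the guarantee of Proposition 2 and the dependence on the coupling in Theorem 1 are new.

## VI. Conclusion and Future Work

For non-convex subnet FL, the $k^{-1/2}$ term is governed by the coupling between weights. A server that runs parallel scalar searches attains the resulting minimax rate up to logarithms once $k\ge L\Delta/V$. Under the assumptions of [1], it removes the noise floor at rate $\tilde O(1/T)$ for every fixed schedule.

These guarantees concern a new server rule, and we have not optimized its constants or logarithms. Three questions remain open. The first is whether the term $\sqrt{\rho L}\,\Delta/k$ is necessary when $k<L\Delta/V$ and $0<\rho\ll L$. The second is whether the coefficient of $\|\beta\|^2$ in Theorem 1 can be reduced to one. The third is how to treat schedulers that inspect the current samples, as a reward-based scheduler may do.
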